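# A Quadratic Lower Bound for Exact Minimization of Weighted Homogeneous Functions

Claude

*Autonomous unpublished manuscript*

The homogeneous algorithm of Jacobson and Oksman, later modified by Jacobson and Pels, locates the minimizer of a homogeneous function of $n$ variables from $n+2$ evaluations of the function and its gradient, provided that these give independent equations. Its model assumes the same degree of homogeneity in every direction.

Here we determine the asymptotic cost of allowing different unknown degrees along $n$ unknown axes. For nonnegative functions, $n^2+n+1$ evaluations suffice to locate the minimizer exactly. We prove that $n^2-O(n^{9/5})$ are necessary, even for a randomized method that need only succeed with positive probability. The bound holds for strictly convex, continuously differentiable functions whose minimum value is known and whose degrees are arbitrarily close to one another.

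## 1. Introduction

In [1], Jacobson and Oksman observed that Euler's identity turns each evaluation of a homogeneous function and its gradient into a linear equation in $n+2$ unknowns. Finite termination, familiar for quadratics, therefore extends to an infinite-dimensional class. Jacobson and Pels [2] gave a version of the algorithm with a convergence proof for general functions, and Kowalik and Ramakrishnan [3] gave a numerically stable one. The identity of degree one also underlies the superlinear subgradient method of Charisopoulos and Davis [4].

One of the test functions in [2] suggests a larger model. The quartic

$$(x_1+10x_2)^2+5(x_3-x_4)^2+(x_2-2x_3)^4+10(x_1-x_4)^4$$

is not homogeneous, but it has degrees $2,2,4,4$ along four oblique axes. Can termination in $O(n)$ evaluations be extended to such *weighted homogeneous* functions?

In this paper we show that it cannot when the axes and degrees are unknown. For nonnegative functions the optimal number of evaluations is $(1+o(1))n^2$. The upper bound is a simple extension of the ideas of [1, 4]. Our main result is the lower bound.

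The best earlier lower bounds that we know for this class come from convex quadratics and are of order $n$ [5, 6]. A bound near $n^2$ is known for convex minimization when only function values are returned [7], whereas each of our evaluations returns the whole gradient.

Counting unknowns does not prove the result, for two reasons. First, only the minimizer is wanted. It is the zero of an unknown affine map, and an evaluation reveals one component of that map at one point. If the component could be chosen, elimination would find the zero from $n(n+3)/2$ such numbers, as in Brown's method [8]; see Rabin [9] for lower bounds in a related model. We show that this factor of two cannot be saved when the component is dictated by the gradient. Second, two evaluations on one orbit of the scaling group give equations beyond Euler's. We must show that a method cannot find two such points.

## 2. Preliminaries

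Let $F:R^n\to R$ be continuously differentiable, with gradient $g$, unique minimizer $\beta$, and minimum value $\bar\omega$. We call $F$ *weighted homogeneous* if

$$F(x)=g(x)^TE(x-\beta)+\bar\omega, \tag{1}$$

where $E$ is a diagonalizable matrix with positive eigenvalues. These eigenvalues are the *weights*, and their reciprocals are the degrees. The model of [1, 2] is $E=I/\gamma$. With $t^E=\exp(E\log t)$, Eq. (1) is equivalent to

$$F(\beta+t^Ey)-\bar\omega=t\,[F(\beta+y)-\bar\omega]\qquad(t>0). \tag{2}$$

The sets $\{\beta+t^Ey:t>0\}$ are called *orbits*. On putting

$$\tilde x=\begin{bmatrix}x\\1\end{bmatrix},\qquad M=[\,E,\ -E\beta\,]\in R^{n\times(n+1)},$$

we can write (1) as

$$F(x)=g(x)^TM\tilde x+\bar\omega. \tag{3}$$

An *evaluation* at $x$ returns $(F(x),g(x))$ exactly. A *method* chooses $x_{k+1}$ as a Borel function of a random seed and the first $k$ answers, defined for all answer sequences. Its arithmetic and storage are unrestricted. If it makes $N$ evaluations, its output is $x_{N+1}$.

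For the lower bound we may suppose that $x_1,\dots,x_{N+1}$ are always distinct. Indeed, a repeated request can be answered from memory and replaced by an unused point. Every point proposed by the original method is then also proposed by the new one.

## 3. Weighted Algorithm

Suppose that $F\ge0$ and that $E$ belongs to a known linear space $\mathcal E$ of matrices. Each evaluation gives a linear equation

$$g(x)^T(E'x+c')+\omega'=F(x) \tag{4}$$

in $(E',c',\omega')$, which is satisfied by $(E,-E\beta,\bar\omega)$.

*Step* 1. Set $S=\mathcal E\times R^n\times R$. If $\bar\omega$ is known, impose $\omega'=\bar\omega$.

*Step* 2. Choose $(E',c',\omega')\in S$ with $E'$ invertible. If the last coordinate is not constant on $S$, require also that $\omega'<0$. Set $x=-(E')^{-1}c'$. If $S$ is a single point, return $x$.

*Step* 3. Evaluate at $x$. If $F(x)=\omega'$, return $x$.

*Step* 4. Intersect $S$ with the solution set of (4) and go to Step 2.

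**PROPOSITION 1.** *For every nonnegative weighted homogeneous $F$ with $E\in\mathcal E$, the algorithm returns $\beta$ after at most $\dim\mathcal E+n+1$ evaluations. One fewer suffices if $\bar\omega$ is known.*

*Proof.* The affine space $S$ always contains the true parameters. Thus $\det E'$ is a nonzero polynomial on $S$, and Step 2 is possible. If $S$ is a point, then $x=\beta$.

If $F(x)=\omega'$, then $\omega'\ge0$. Hence the last coordinate is constant on $S$, so that $\omega'=\bar\omega$ and $x=\beta$. Otherwise the chosen parameters violate (4), and Step 4 lowers $\dim S$ by one. ∎

The count is $n+2$ for scalar matrices, $2n+1$ for known axes, and $n^2+n+1$ for unknown axes.

## 4. The Linear Model

We first study a model in which the gradients are independent random vectors. Section 5 transfers the conclusion to convex functions. Throughout, let

$$s=\lceil n^{2/5}\rceil,\qquad \kappa=\tfrac12s(s+1)-1,\qquad N=n^2-4ns^2, \tag{5}$$

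and assume that $N\ge1$. This implies $n>4s^2$ and $s>16$.

Fix a deterministic method. Let $M\in R^{n\times(n+1)}$ and $g_1,\dots,g_N\in R^n$ have independent standard Gaussian entries. Answer the $k$th request by

$$(g_k^TM\tilde x_k,\ g_k). \tag{6}$$

Using the trace inner product on matrices, define

$$U_k=\operatorname{span}\{g_j\tilde x_j^T:j\le k\},\qquad T_k=U_k^\perp,\qquad S_k=M+T_k.$$

The first $k$ answers determine these spaces and $x_{k+1}$. Each value in (6) is a linear measurement of $M$ with known coefficients. By successive conditioning, the law of $M$ given the first $k$ answers is therefore a nondegenerate Gaussian on $S_k$.

For a subspace $G\subset R^{n+1}$, let $[G]$ be the space of $n\times(n+1)$ matrices whose rows lie in $G$. Define the *defect*

$$d_k(G)=\dim(U_k\cap[G]).$$

By duality, $d_k(G)$ is the codimension in $\operatorname{Hom}(G,R^n)$ of the space $T_k|_G$ of restrictions to $G$. It counts the equations known about $M|_G$. Clearly

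$$d_0(G)=0,\qquad d_k(G)\le d_{k-1}(G)+1,\qquad d_k(G\oplus G')\ge d_k(G)+d_k(G'). \tag{7}$$

If $G$ and the points were fixed in advance, the defect could be computed from the rank formula for generic points on flats; see Lovász [10]. Here both may depend on the gradients. The first lemma limits the effect of this dependence.

**LEMMA 1.** *Almost surely, for every $k\le N$ and every subspace $G\subset R^{n+1}$, there is a subspace $Z$, spanned by some of $\tilde x_1,\dots,\tilde x_k$, such that*

(i) $n\dim Z\le k+n\dim G+(n+1)s^2$;

(ii) *if $Z\cap G=0$, then $d_k(G)\le (n+1)^2/(4s^2)$.*

*Proof.* Let $K_{j-1}$ be the field generated over the rationals by the coordinates of $x_1,\dots,x_j$ and $g_1,\dots,g_{j-1}$. It is countable, and $g_j$ is independent of its generators. Almost surely, then, the coordinates of $g_j$ are algebraically independent over $K_{j-1}$ for every $j$. The rest of the proof uses only this property.

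Start with $Z=0$. As long as some $\tilde x_j\notin Z$, $j\le k$, can be adjoined to $Z$ while increasing $\dim(U_k+[Z+G])$ by at most $s^2$, adjoin it. There are at most $n+1$ such steps, and the initial dimension is at most $k+n\dim G$. This proves (i).

Put $P=Z+G$. If $j\le k$ and $\tilde x_j\notin Z$, the stopping rule and the inclusion $U_{j-1}\subset U_k$ show that

$$A_j=\{a\in R^n:a\tilde x_j^T\in U_{j-1}+[P]\}$$

has codimension greater than $s^2$. Call such an index *exceptional* if $g_j\in A_j$, and *ordinary* otherwise.

Let $\mathbf y$ be the list of free entries in the reduced echelon basis of $P$. It has at most $(n+1)^2/4$ members. Let $\tau_j$ be the transcendence degree of $K_j(\mathbf y)$ over $K_j$. These numbers are nonnegative and nonincreasing, and $\tau_0\le(n+1)^2/4$.

The space $A_j$ is defined by linear equations over $K_{j-1}(\mathbf y)$. If $j$ is exceptional, $g_j$ thus has transcendence degree at most $n-s^2$ over that field. Adjoining $g_j$ and $\mathbf y$ to $K_{j-1}$ in the two possible orders gives

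$$n+\tau_j\le\operatorname{trdeg}\big(K_{j-1}(g_j,\mathbf y)/K_{j-1}\big)\le\tau_{j-1}+n-s^2.$$

Hence there are at most $(n+1)^2/(4s^2)$ exceptional indices.

Let $U'$ and $U''$ be the spans of the matrices $g_j\tilde x_j^T$ with ordinary and exceptional indices, respectively. The ordinary matrices are independent modulo $[P]$, so $U'\cap[P]=0$. If $Z\cap G=0$, it follows that $(U'+[Z])\cap[G]=0$. Since $U_k\subset U'+[Z]+U''$, we obtain $d_k(G)\le\dim U''$, which proves (ii). ∎

We apply the lemma to invariant subspaces. Let $\Omega$ be any open ball of matrices $[E,-E\beta]$ on which $E$ has distinct positive eigenvalues $w_1<\dots<w_n$. The eigenvalues, suitably signed unit eigenvectors $e_i$, and $\beta$ are analytic algebraic functions on $\Omega$. Put

$$w_0=0,\qquad v_0=\tilde\beta,\qquad v_i=\begin{bmatrix}e_i\\0\end{bmatrix}\quad(1\le i\le n).$$

These are the eigenvalues and eigenvectors of the square matrix obtained by appending a zero row to $[E,-E\beta]$. For $M'\in\Omega$ and an $s$-element set $J\subset\{1,\dots,n\}$, define

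$$G_J(M')=\operatorname{span}\{v_i(M'):i\in J\cup\{0\}\}.$$

For the rest of this section we work on the event $M\in\Omega$. The set $S_k\cap\Omega$ is convex and relatively open. An analytic function on it is therefore identically zero or nonzero almost everywhere. Applying this to minors shows that $d_k(G_J(M'))$ takes its least value on an open subset of full measure in $S_k\cap\Omega$. Denote that value by $d_k(J)$.

Since $M$ has a conditional density on $S_k$, almost surely

$$d_k(G_J(M))=d_k(J)\qquad\text{for all }k\le N\text{ and all }J. \tag{8}$$

**LEMMA 2.** *Let $Y\subset R^{n+1}$ be a subspace with $\operatorname{codim}Y>d_k(J)+s$. Then $G_J(M')\cap Y=0$ for almost every $M'\in S_k\cap\Omega$.*

*Proof.* Otherwise, by analyticity, the intersection is nonzero throughout $S_k\cap\Omega$. Choose a point where its dimension is least and where the defect equals $d_k(J)$. Near that point there is a smooth nonzero vector $y(M')\in G_J(M')\cap Y$. At the point itself write $G=G_J(M')$ and

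$$y=\sum_{i\in J\cup\{0\}}c_iv_i.$$

Differentiate in a direction $W\in T_k$, writing $Wv_i=\sum_{l=1}^nW_{li}e_l$. The differentiated eigenvector equation shows that the $v_l$-coordinate of $\dot v_i$ is $W_{li}/(w_i-w_l)$ for $l\ge1$, $l\ne i$. Thus

$$\dot y\equiv\sum_{l\notin J\cup\{0\}}\Big(\sum_{i\in J\cup\{0\}}\frac{c_iW_{li}}{w_i-w_l}\Big)v_l\pmod G. \tag{9}$$

Some $c_i$ is nonzero, so the right side defines a linear surjection from $\operatorname{Hom}(G,R^n)$ onto $R^{n+1}/G$. The image of $T_k|_G$ has codimension at most $d_k(J)$. It lies in $(Y+G)/G$, because $\dot y\in Y$.

Finally, $Y\cap G\ne0$ gives $\dim(Y+G)\le\dim Y+s$. Hence $\operatorname{codim}Y-s\le d_k(J)$, a contradiction. ∎

**LEMMA 3.** *Almost surely, $d_N(J)<\kappa$ for every $J$.*

*Proof.* Assume (8) and the conclusion of Lemma 1. If the assertion fails, (7) gives $k\le N$ and $J$ with $d_k(J)=\kappa$.

Let $\mathcal Z$ be the finite family of subspaces that are spanned by some of $\tilde x_1,\dots,\tilde x_k$ and have codimension at least $\kappa+s(s+1)$. It contains the zero subspace. Choose $M_1,\dots,M_s\in S_k\cap\Omega$ successively so that the spaces $G_a=G_J(M_a)$ satisfy

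$$G_a\cap(Z+G_1+\dots+G_{a-1})=0\qquad\text{for all }Z\in\mathcal Z.$$

Lemma 2 permits this, since each sum in parentheses has codimension at least $\kappa+s+1$.

The space $G=G_1\oplus\dots\oplus G_s$ has dimension $s(s+1)$ and meets every member of $\mathcal Z$ trivially. By (7),

$$d_k(G)\ge s\kappa\ge s^3/2. \tag{10}$$

Now take the subspace $Z$ that Lemma 1 associates with $G$. By (i), (5), and $s^2<n$,

$$\dim Z\le(n-4s^2)+s(s+1)+s^2+1.$$

Its codimension is therefore at least $2s^2-s$, which exceeds $\kappa+s(s+1)$ because $s\ge5$. Thus $Z\in\mathcal Z$, and $Z\cap G=0$. Part (ii) and (10) give $2s^5\le(n+1)^2$. This contradicts $s^5\ge n^2$. ∎

Call a list of points *separated* if none equals $\beta$ and no two lie on the same orbit.

**PROPOSITION 2.** *In the linear model, almost surely on the event $M\in\Omega$, the points $x_1,\dots,x_{N+1}$ are separated.*

*Proof.* Condition on the first $N$ answers. This fixes the points and $S_N$, and by Lemma 3 we may assume that $d_N(J)<\kappa$ for all $J$. It suffices to prove that any two distinct points $x,x'$ are separated for almost every $M'\in S_N\cap\Omega$.

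Write

$$x-\beta=\sum_i\xi_ie_i,\qquad x'-\beta=\sum_i\xi_i'e_i.$$

Since $n>\kappa+s$, Lemma 2 applies to the line spanned by $\tilde x$. For almost every $M'$, this line lies in no $G_J(M')$, so more than $s$ of the $\xi_i$ are nonzero. In particular $x\ne\beta$, and likewise $x'\ne\beta$.

Suppose that $x$ and $x'$ share an orbit on a set of positive measure. On a subset of positive measure, the $\xi_i$ with $i$ in one fixed $s$-element set $J$ are nonzero, and

$$r_i:=\xi_i'/\xi_i=t^{w_i}\qquad(i\in J),$$

where $t=t(M')\ne1$. This subset has positive measure in some ball $B\subset S_N\cap\Omega$ on which the $r_i$ are analytic, algebraic, positive, and different from $1$. By analyticity,

$$\log r_i=\frac{w_i}{w_j}\log r_j\qquad\text{throughout }B\quad(i,j\in J). \tag{11}$$

We claim that $\rho=w_i/w_j$ is constant on $B$. If not, some directional derivative $\partial\rho$ is nonzero on a smaller ball. There (11) gives

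$$\log r_j=\frac1{\partial\rho}\Big(\frac{\partial r_i}{r_i}-\rho\,\frac{\partial r_j}{r_j}\Big).$$

Thus $\log r_j$ is algebraic, and by (11) so is $\log r_i$. The exponential of a nonconstant algebraic function is not algebraic, so $r_i$ and $r_j$ are constant on the smaller ball. Then (11) makes $\rho$ constant there, a contradiction. This proves the claim.

Fix $M'\in B$ at which $G=G_J(M')$ has defect $d_N(J)$. Let $\mathcal C\subset\operatorname{Hom}(G,R^n)$ consist of the maps

$$v_0\mapsto0,\qquad v_i\mapsto\sum_{l\in J}C_{li}e_l\quad(i\in J),$$

where $C$ is a symmetric $s\times s$ matrix. Then $\dim\mathcal C=\kappa+1$.

Suppose that $W\in T_N$ restricts to such a map. The weight matrix of $M'+hW$ preserves the span of the $e_i$, $i\in J$. It acts there as $D+hC$, where $D=\operatorname{diag}(w_i)_{i\in J}$. By the claim, for small $h$ the eigenvalues of $D+hC$ are a common multiple of those of $D$. Taking traces shows that the multiplier is $1+ah$ for a constant $a$. Hence

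$$\operatorname{tr}(D+hC)^2=(1+ah)^2\operatorname{tr}D^2.$$

Comparison of coefficients gives $\operatorname{tr}(C-aD)^2=0$. Since $C-aD$ is symmetric, $C=aD$.

Thus $T_N|_G$ meets $\mathcal C$ in a space of dimension at most one. Its codimension $d_N(J)$ is then at least $\kappa$, contrary to assumption. ∎

## 5. The Lower Bound

Fix $\gamma>1$ and $\epsilon>0$. If $E$ is close to $I/\gamma$, then $E+E^T$ is positive definite. Every $x\ne\beta$ then has a unique representation

$$x=\beta+t^Eu,\qquad t>0,\quad\|u\|=1,$$

and $t,u$ depend analytically on $(x-\beta,E)$. Let $\mathcal P$ be the space of polynomials on $R^n$ of degree at most $2N$, with any Euclidean norm. For $p\in\mathcal P$, define

$$F_{M,p}(\beta+t^Eu)=t\,(1+p(u)),\qquad F_{M,p}(\beta)=0. \tag{12}$$

When $E=I/\gamma$ and $p=0$, this function is $\|x-\beta\|^\gamma$, whose Hessian is positive definite on the unit sphere about $\beta$. By compactness, there is $\delta\in(0,\epsilon)$ such that $F_{M,p}$ is positive and has positive definite Hessian on that sphere whenever $\|E-I/\gamma\|<\delta$ and $\|p\|<\delta$.

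Choose the ball $\Omega$ of Section 4 so that, throughout it, $\|E-I/\gamma\|<\delta$ and $mw_n<1$ for every positive integer $m<\gamma$.

Let $M\in\Omega$ and $p\in\mathcal P$. The function (12) is analytic away from $\beta$ and satisfies (2) with $\bar\omega=0$. Its derivatives of order $m$ are consequently $O(t^{1-mw_n})$ as $t\to0$. It is therefore of class $C^m$ for every integer $m<\gamma$, and it satisfies (3) with $\bar\omega=0$. Moreover,

$$\nabla^2F_{M,p}(\beta+t^Eu)=t\,(t^{-E})^T\,\nabla^2F_{M,p}(\beta+u)\,t^{-E}.$$

If $\|p\|<\delta$, the Hessian is thus positive definite away from $\beta$. Being $C^1$, the function is then strictly convex, with minimum value zero at $\beta$.

**MAIN THEOREM.** *Let $\gamma>1$ and $\epsilon>0$, and suppose that*

$$N=n^2-4n\lceil n^{2/5}\rceil^2\ge1.$$

*There is a probability distribution on weighted homogeneous functions on $R^n$ with the following properties.*

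(i) *Every function is strictly convex, has minimum value zero, is analytic away from its minimizer, and is of class $C^m$ for every integer $m<\gamma$. Its weight matrix satisfies $\|E-I/\gamma\|<\epsilon$.*

(ii) *Every deterministic or randomized method that makes at most $N$ evaluations of the function and its gradient outputs the minimizer with probability zero.*

*Proof.* Let $M$ be standard Gaussian conditioned to lie in $\Omega$, and let $p$ be an independent standard Gaussian in $\mathcal P$. The required distribution is that of $F_{M,p}$ conditioned on $\|p\|<\delta$. Property (i) was verified above.

The last conditioning event has positive probability, so it suffices to prove (ii) without it. By conditioning on the seed, we may also assume that the method is deterministic.

By (3), the answers have the form (6), with $g_k=\nabla F_{M,p}(x_k)$. Thus $x_{k+1}$ is the same function of $(M,g_1,\dots,g_k)$ as in the linear model. Proposition 2 and Fubini's theorem show that almost every $M\in\Omega$ has the following property:

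(*) For each $0\le k\le N$, the points $x_1,\dots,x_{k+1}$ are separated for Lebesgue almost every $(g_1,\dots,g_k)\in R^{nk}$.

For $k=0$ this means that $x_1\ne\beta$. Fix such an $M$. We prove by induction on $k\le N$ that the list of actual gradients $(g_1,\dots,g_k)$ has a density.

By the induction hypothesis and (*), the points $x_1,\dots,x_k$ are almost surely separated. Hence $x_j=\beta+t_j^Eu_j$ with distinct unit vectors $u_j$. In the coordinates $(t,u)$,

$$dF_{M,p}=(1+p(u))\,dt+t\,dp.$$

Thus $g_j$ is an invertible affine function of the $n$ numbers formed by the value and the tangential derivatives of $p$ at $u_j$.

Given $g_1,\dots,g_{k-1}$, the polynomial $p$ is therefore a nondegenerate Gaussian on a translate of the subspace of $\mathcal P$ on which these numbers vanish at $u_1,\dots,u_{k-1}$. That subspace contains

$$\ell(u)\prod_{j<k}\|u-u_j\|^2$$

for every affine function $\ell$. These polynomials attain every value and tangential derivative at $u_k$. So $g_k$ has a conditional density on $R^n$, which completes the induction.

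Applying (*) with $k=N$, we find that $x_1,\dots,x_{N+1}$ are almost surely separated. In particular, none of them is $\beta$. ∎

## 6. Conclusion

Finite termination extends from homogeneous to nonnegative weighted homogeneous functions, but a count linear in $n$ does not. With unknown axes and degrees, the optimal number of evaluations lies between $n^2-O(n^{9/5})$ and $n^2+n+1$. Fitting all the parameters of Euler's identity is thus asymptotically optimal. Convexity, randomization, and knowledge of the minimum value do not improve even the leading constant.

The lower bound concerns exact location of the minimizer, and it is informative only for large $n$. We have not determined the exact count in a given dimension, or the count when the degrees are known and only the axes are unknown.
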